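# Linear Convergence of Decentralized Linearized ADMM by Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decentralized linearized alternating direction method of multipliers (DLM) of Ling, Shi, Wu, and Ribeiro minimizes a sum of local costs over a connected network. Their main theorem states that a primal-dual energy contracts at every iteration. It assumes strongly convex costs with Lipschitz gradients, a suitable initialization, and a weighted unoriented Laplacian whose smallest eigenvalue exceeds half the Lipschitz constant. This paper gives a short geometric proof under these hypotheses. In the inner product defined by the energy, the new error is the sum of two orthogonal projections. One acts on an ordinary gradient step and the other on the old dual error. Pythagoras' theorem then bounds the two separately and gives an explicit contraction parameter, larger than the original one. The same estimate proves convergence without strong convexity, provided that a minimizer exists.**

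***Index Terms*—multiagent network, decentralized optimization, linearized ADMM, linear convergence, orthogonal projection**

## I. Introduction

Suppose that $n$ agents, each of which knows one convex function $f_i:\mathbb R^p\to\mathbb R$, must solve

$$\min_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\tilde x) \tag{1}$$

by communicating with their neighbors in a network. Ling, Shi, Wu, and Ribeiro [1] proposed DLM for this task. It replaces the local minimizations of decentralized ADMM [2] with single gradient evaluations. Their main result [1, Theorem 2] is a linear rate for an energy that combines the primal and dual errors. The proof passes through three-point identities and several splitting inequalities with two free parameters.

Shorter analyses of related iterations have since appeared. Alghunaim, Yuan, and Sayed [3] and Alghunaim and Sayed [4] square the two error recursions and add them to obtain an energy identity. The framework of [5] includes DLM when all agents have the same stepsize. Xu, Tian, Sun, and Scutari [6], also with a common stepsize, obtain such an identity by factoring the iteration. These works are the closest to ours, and rates that separate a cost term from a network term appear there. After the identity, they must still handle a gradient step on the *penalized* cost, which contains a Laplacian and is measured in a different norm from the energy. This takes a separate estimate with its own stepsize restriction; see [3, Lemma 3], [4, (16)–(18)], and [6, Lemma 11].

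Two other works are relevant. Li and Yan [7] treat the related method EXTRA with larger stepsizes and weaker convexity assumptions, using a longer argument and a modified energy. Dirren *et al.* [8] split primal-dual methods into a forward step and a backward step, each of which contracts some of the variables, and combine the two in a modified norm.

The proof given here rests on one observation. In the energy inner product, the primal update fixes the component of the new error along a certain subspace, and the dual update fixes the component orthogonal to it. The subspace is the graph of a scaled incidence matrix, and the orthogonality is von Neumann's classical relation between the graph of a linear map and that of its adjoint [9]. Since a projection cannot increase length, the only nonlinear estimate needed is the textbook one for gradient descent on the unpenalized cost. The expansion of the coupled recursions, the penalized cost, and the conversion between norms all disappear. The agents' degrees, and hence their stepsizes, may be unequal.

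We recall DLM in Section II and prove the one-step estimate in Section III-A. Convergence (Theorem 1, Section III-B) and the linear rate (Theorem 2, Section III-C) both follow from it. Two examples test the rate in Section IV. No lemma of [1] is used.

**Notation** We write $[u;v]$ for stacked vectors or matrices, $\operatorname{col}(M)$ for the column space of $M$, and $\|v\|_M^2=v^TMv$. References to numbered items in [1] follow the authors' manuscript.

## II. Algorithm Description

The network is connected and has $n\ge2$ agents and $m$ arcs, with each link represented by two opposite arcs. For $x=[x_1;\dots;x_n]$, let $A_sx$ and $A_dx$ list the values $x_i$ at the sources and at the destinations of the arcs. Define

$$E_o=A_s-A_d,\quad E_u=A_s+A_d,\quad L_o=\tfrac12E_o^TE_o,\quad L_u=\tfrac12E_u^TE_u.$$

The kernel of $E_o$ consists of the consensus vectors $x_1=\dots=x_n$. Let $\gamma_o$ be the smallest nonzero eigenvalue of $L_o$, and let $\gamma_u$ and $\Gamma_u$ be the smallest and largest eigenvalues of $L_u$. Put $f(x)=\sum_i f_i(x_i)$. The assumptions are numbered as in [1].

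**Assumption 1** Each $f_i$ is convex and differentiable.

**Assumption 2** Each $\nabla f_i$ is Lipschitz with constant $M_f>0$.

**Assumption 3** Each $f_i$ is strongly convex with constant $m_f>0$, so that $(x-x')^T[\nabla f(x)-\nabla f(x')]\ge m_f\|x-x'\|^2$.

With $A=[A_s;A_d]$ and $B=[-I_{mp};-I_{mp}]$, problem (1) amounts to minimizing $f(x)$ subject to $Ax+Bz=0$. Write the multiplier of this constraint as $\lambda=[\alpha;\beta]$. For parameters $c>0$ and $\rho\in\mathbb R$, DLM is defined by [1, (9), (10), (7)]

$$\nabla f(x(k))+\rho[x(k+1)-x(k)]+A^T\lambda(k)+cA^T[Ax(k+1)+Bz(k)]=0, \tag{2}$$

$$B^T\lambda(k)+cB^T[Ax(k+1)+Bz(k+1)]=0, \tag{3}$$

$$\lambda(k+1)=\lambda(k)+c[Ax(k+1)+Bz(k+1)]. \tag{4}$$

The weighted unoriented Laplacian $\tilde L_u=cL_u+\rho I$ has extreme eigenvalues $\tilde\gamma_u=c\gamma_u+\rho$ and $\tilde\Gamma_u=c\Gamma_u+\rho$. The parameter condition of [1] is that $\tilde L_u$ be positive definite and

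$$\xi:=1-\frac{M_f}{2\tilde\gamma_u}>0,\qquad\text{that is,}\qquad c\gamma_u+\rho>M_f/2. \tag{5}$$

Under (5), the coefficient of $x(k+1)$ in (2) is the positive definite matrix $\tilde D=\rho I+cA^TA=\tilde L_u+cL_o$. The iterates are therefore well defined.

**Assumption 4** The initial values satisfy $\alpha(0)=-\beta(0)$ and $E_ux(0)=2z(0)$.

The variables $z$ and $\beta$ can then be eliminated, as in [1], [2].

**Proposition 1** *Under Assumption 4, the iterates of* (2)–(4) *satisfy, for all $k\ge0$,*

$$\tilde L_u[x(k+1)-x(k)]+\nabla f(x(k))+E_o^T\alpha(k+1)=0, \tag{6}$$

$$\alpha(k+1)=\alpha(k)+\tfrac c2E_ox(k+1). \tag{7}$$

**Proof:** See Appendix I. ∎

**Remark 1** Assumption 4 is printed in [1] with $E_o$ in place of $E_u$. This is a misprint, since Appendix I of [1] uses $E_u$. For any other $z(0)$, equations (6) and (7) still hold for $k\ge1$, and so does the contraction proved below.

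## III. Convergence Analysis

### A. Preliminaries

An *optimal pair* $(x^*,\alpha^*)$ is a solution of the KKT conditions of the constrained problem. With $\beta^*=-\alpha^*$ and $z^*=E_ux^*/2$, these read

$$\nabla f(x^*)+E_o^T\alpha^*=0,\qquad E_ox^*=0. \tag{8}$$

If $\tilde x^*$ solves (1) and $x^*=[\tilde x^*;\dots;\tilde x^*]$, then $\nabla f(x^*)$ is orthogonal to $\ker E_o$. Hence (8) has a solution $\alpha^*$, determined up to an element of $\ker E_o^T=\operatorname{col}(E_o)^\perp$. Exactly one such solution satisfies

$$\alpha(0)-\alpha^*\in\operatorname{col}(E_o). \tag{9}$$

When $\alpha(0)\in\operatorname{col}(E_o)$, it is the optimal multiplier in $\operatorname{col}(E_o)$ that is used in [1, Theorem 2].

The energy of [1] is

$$V(k)=\frac12\|x(k)-x^*\|_{\tilde L_u}^2+\frac1c\|\alpha(k)-\alpha^*\|^2. \tag{10}$$

It is the squared norm of the error in the inner product

$$\langle(e,a),(e',a')\rangle_V=\tfrac12e^T\tilde L_ue'+\tfrac1c\,a^Ta'.$$

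Let $\Pi$ be the orthogonal projection, in this inner product, onto the subspace

$$\mathcal G=\{(r,\tfrac c2E_or):r\in\mathbb R^{np}\}.$$

We quote one standard fact [10, Theorem 2.1.5]. A convex function $f$ with $M_f$-Lipschitz gradient satisfies, for all $x$ and $x'$,

$$\|\nabla f(x)-\nabla f(x')\|^2\le M_f\,(x-x')^T[\nabla f(x)-\nabla f(x')]. \tag{11}$$

The whole analysis is contained in the next lemma.

**Lemma 1** *Let Assumptions 1, 2, and 4 and condition* (5) *hold, and let $(x^*,\alpha^*)$ be an optimal pair satisfying* (9)*. For $k\ge0$, put*

$$e=x(k)-x^*,\quad a=\alpha(k)-\alpha^*,\quad g=\nabla f(x(k))-\nabla f(x^*),\quad y=e-\tilde L_u^{-1}g.$$

*Then*

$$V(k+1)=\|\Pi(y,0)\|_V^2+\|(I-\Pi)(0,a)\|_V^2. \tag{12}$$

*Moreover, with $\sigma=c\gamma_o/\tilde\Gamma_u$,*

$$V(k+1)\le\frac12\|e\|_{\tilde L_u}^2-\xi\,e^Tg+\frac{1}{1+\sigma}\cdot\frac1c\|a\|^2. \tag{13}$$

**Proof:** See Appendix II. ∎

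The first term of (12) involves only the primal error, which the gradient step reduces. The second involves only the dual error, which the projection reduces.

### B. Convergence

Summing (13) over time gives [1, Theorem 1].

**Theorem 1** *Let Assumptions 1, 2, and 4 and condition* (5) *hold, and suppose that* (1) *has a solution. Then $(x(k),\alpha(k))$ converges to an optimal pair.*

**Proof:** See Appendix III. ∎

### C. Linear Rate of Convergence

Under strong convexity $x^*$ exists and is unique, and the term $\xi e^Tg$ in (13) removes a fixed fraction of the primal energy. This gives [1, Theorem 2] with an explicit constant.

**Theorem 2** *Let Assumptions 1–4 and condition* (5) *hold. Suppose that $\alpha(0)\in\operatorname{col}(E_o)$, and let $(x^*,\alpha^*)$ be the optimal pair with $\alpha^*\in\operatorname{col}(E_o)$. Then, for all $k\ge0$,*

$$V(k+1)\le\frac{1}{1+\delta}V(k),\qquad \delta=\frac{\min\{2\xi m_f,\ c\gamma_o\}}{c\Gamma_u+\rho}>0. \tag{14}$$

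*The same holds for arbitrary $\alpha(0)$ if $\alpha^*$ is chosen by* (9).

**Proof:** See Appendix IV. ∎

Since $\tilde\gamma_u\|x(k)-x^*\|^2\le2V(k)$, the primal iterates inherit the rate.

**Corollary 1** *Under the hypotheses of Theorem 2,*

$$\|x(k)-x^*\|\le(1+\delta)^{-k/2}\big(2V(0)/\tilde\gamma_u\big)^{1/2}.$$

**Remark 2** The parameter obtained in [1, (68)] is, for $\mu>1$ and $\theta>0$,

$$\min\left\{\frac{m_f-\theta/2}{\tilde\Gamma_u/2+\mu M_f^2/(c\gamma_o)},\ \frac{\tilde\gamma_u/2-M_f^2/(2\theta)}{\mu\tilde\Gamma_u^2/[2(\mu-1)c\gamma_o]+\mu M_f^2/(c\gamma_o)}\right\}.$$

It is positive only if $M_f^2/\tilde\gamma_u<\theta<2m_f$. The original argument thus requires $\tilde\gamma_u>M_f^2/(2m_f)$, which is stronger than the stated condition (5) whenever $M_f>m_f$. Theorem 2 covers the full stated range.

Where the expression above is positive, it is smaller than $\delta$. Indeed, $\theta>m_fM_f/\tilde\gamma_u$, so its first entry is below $(2m_f-\theta)/\tilde\Gamma_u<2\xi m_f/\tilde\Gamma_u$. Its second entry is below $c\gamma_o\tilde\gamma_u/\tilde\Gamma_u^2\le c\gamma_o/\tilde\Gamma_u$.

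**Remark 3** The proof never computes $\Pi$, but doing so shows the link with earlier work. Maximizing $2\langle(y,a),q\rangle_V-\|q\|_V^2$ over $q\in\mathcal G$ gives $\|\Pi(y,a)\|_V^2=\frac12\|\tilde L_uy+E_o^Ta\|_{\tilde D^{-1}}^2$. Thus (12) is equivalent to

$$V(k+1)=\tfrac12\|\tilde L_ue-g\|_{\tilde D^{-1}}^2+\tfrac1c\|a\|^2-\tfrac12\|E_o^Ta\|_{\tilde D^{-1}}^2. \tag{15}$$

When $\tilde D$ is a multiple of $I$, this is, up to scaling, the identity of [3, (35)] and [6, Lemma 10]. The simplification comes from recognizing the first term as a projection of $(y,0)$. That takes the place of the separate estimate for the penalized gradient step.

## IV. Examples

Two exact computations show that both terms of $\delta$ are needed. Take a network in which every agent has degree $d$, so that $\Gamma_u=2d$ and $\tilde D=\tilde\Gamma_uI$. Let $f_i(\tilde x)=m_f\|\tilde x\|^2/2$, so that $(x^*,\alpha^*)=(0,0)$.

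**Cost term.** Start from a consensus vector $x(0)$ and $\alpha(0)=0$. Then (6) and (7) give $x(1)=(1-m_f/\tilde\Gamma_u)x(0)$ and $\alpha(1)=0$. Hence $V(1)=(1-m_f/\tilde\Gamma_u)^2V(0)$.

**Network term.** Start from $x(0)=0$ and $\alpha(0)=\frac c2E_or$, where $L_or=\gamma_or$. Then (15) gives $V(1)=(1-c\gamma_o/\tilde\Gamma_u)V(0)$.

On such networks, no contraction factor valid for all admissible initializations can be smaller than $1-\min\{2m_f,c\gamma_o\}/\tilde\Gamma_u$. This agrees with (14) to first order in $\delta$, apart from the factor $\xi$.

## V. Conclusion

Under Assumptions 1, 2, and 4 and condition (5), a DLM iteration acts on the error as a gradient step followed by two complementary orthogonal projections. One inequality results. It gives convergence when a minimizer exists, and a linear rate for the original energy when the local costs are strongly convex.

## Appendix I: Proof of Proposition 1

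Equations (3) and (4) give $B^T\lambda(k+1)=0$. With Assumption 4, it follows that $B^T\lambda(k)=0$, or $\beta(k)=-\alpha(k)$, for all $k\ge0$.

Since $B^TA=-E_u$ and $B^TB=2I$, equation (3) reduces to $2z(k+1)=E_ux(k+1)$. With Assumption 4, we have $2z(k)=E_ux(k)$ for all $k\ge0$. The upper half of (4) is now (7), because $A_s-E_u/2=E_o/2$.

Finally, by (4), the last two terms of (2) add up to

$$A^T\lambda(k+1)-cA^TB[z(k+1)-z(k)]=E_o^T\alpha(k+1)+cL_u[x(k+1)-x(k)],$$

which gives (6). ∎

## Appendix II: Proof of Lemma 1

*Pythagoras.* Let $w=(e_+,a_+)=(x(k+1)-x^*,\ \alpha(k+1)-\alpha^*)$. Subtracting (8) from (6) and (7) gives

$$w-(y,0)=(-\tilde L_u^{-1}E_o^Ta_+,\ a_+),\qquad w-(0,a)=(e_+,\ \tfrac c2E_oe_+).$$

The second vector lies in $\mathcal G$. The first is orthogonal to $\mathcal G$, because its inner product with $(r,\frac c2E_or)$ is $-\frac12a_+^TE_or+\frac12a_+^TE_or=0$. Therefore

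$$\Pi w=\Pi(y,0),\qquad (I-\Pi)w=(I-\Pi)(0,a),$$

and (12) is Pythagoras' theorem for $w$.

*Primal term.* By (11), $g^T\tilde L_u^{-1}g\le(M_f/\tilde\gamma_u)\,e^Tg$. A projection does not increase length, so

$$\|\Pi(y,0)\|_V^2\le\tfrac12\|y\|_{\tilde L_u}^2=\tfrac12\|e\|_{\tilde L_u}^2-e^Tg+\tfrac12g^T\tilde L_u^{-1}g\le\tfrac12\|e\|_{\tilde L_u}^2-\xi\,e^Tg.$$

*Dual term.* By (7) and (9), $a\in\operatorname{col}(E_o)$. Write $a=\frac c2E_or$ with $r\perp\ker E_o$. Then $(r,a)\in\mathcal G$ and

$$\tfrac1c\|a\|^2=\tfrac c2r^TL_or\ge\tfrac{c\gamma_o}2\|r\|^2\ge\tfrac\sigma2\|r\|_{\tilde L_u}^2.$$

The distance from $(0,a)$ to $\mathcal G$ is at most its distance to the point $\frac{\sigma}{1+\sigma}(r,a)$. Hence

$$\|(I-\Pi)(0,a)\|_V^2\le\frac{\frac{\sigma^2}{2}\|r\|_{\tilde L_u}^2+\frac1c\|a\|^2}{(1+\sigma)^2}\le\frac1{1+\sigma}\cdot\frac1c\|a\|^2.$$

Adding the two bounds gives (13). ∎

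## Appendix III: Proof of Theorem 1

Choose an optimal pair satisfying (9). By (11) and (13),

$$V(k)-V(k+1)\ge\frac{\xi}{M_f}\|\nabla f(x(k))-\nabla f(x^*)\|^2+\frac{\sigma}{c(1+\sigma)}\|\alpha(k)-\alpha^*\|^2.$$

Thus $V(k)$ is nonincreasing and the right side is summable. In particular $x(k)$ is bounded, $\nabla f(x(k))\to\nabla f(x^*)$, and $\alpha(k)\to\alpha^*$. By (7), also $E_ox(k)\to0$.

Let $\hat x$ be a cluster point of $x(k)$. Then $(\hat x,\alpha^*)$ satisfies (8) and (9), so the energy centered at this pair is also nonincreasing. That energy tends to zero along a subsequence, and hence along the whole sequence. ∎

## Appendix IV: Proof of Theorem 2

Condition (9) holds in both cases of the theorem, so Lemma 1 applies. Assumption 3 gives $e^Tg\ge m_f\|e\|^2\ge(m_f/\tilde\Gamma_u)\|e\|_{\tilde L_u}^2$. Substituting in (13) yields

$$V(k+1)\le\Big(1-\frac{2\xi m_f}{\tilde\Gamma_u}\Big)\cdot\frac12\|e\|_{\tilde L_u}^2+\frac1{1+\sigma}\cdot\frac1c\|a\|^2.$$

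The first coefficient is at most $1-\delta\le1/(1+\delta)$. The second is at most $1/(1+\delta)$ because $\sigma\ge\delta$. This proves (14). ∎
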